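# A Short Convergence Proof for the In-Crowd Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gill, Wang and Molnar showed that the in-crowd algorithm, with unit-norm atoms and exactly solved subproblems, stops after finitely many iterations at a global solution of the basis pursuit denoising problem. We derive this theorem from one algebraic identity. A single substitution in the identity gives both the progress made by each iteration and the optimality conditions on the active set, and the same identity certifies the output. No derivatives, subdifferentials or duality are used. Their exponential decay bound, which applies to data in the span of the atoms while the residual is sufficiently large, follows in a few lines with its original hypotheses and constant.**

***Index Terms*—Active set methods, basis pursuit denoising, finite termination, soft thresholding.**

## I. Introduction

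### A. Basis Pursuit Denoising

Sparse approximation seeks to explain data $\mathbf y\in\mathbb R^M$ with few columns, or atoms, of a real $M\times N$ matrix $\mathbf A$. Basis pursuit denoising (BPDN) [1], the penalized form of the LASSO [2], does so by minimizing

$$f(\mathbf x)=\tfrac12\|\mathbf y-\mathbf A\mathbf x\|_2^2+\lambda\|\mathbf x\|_1,\qquad \lambda>0. \tag{1}$$

The in-crowd algorithm of Gill, Wang and Molnar [3] repeatedly minimizes $f$ over a small active set of atoms, discards the unused ones and admits promising new ones. This paper gives a simpler, self-contained proof of their convergence results.

*Notation*

As in [3], the columns $A_j$ of $\mathbf A$ have unit $l_2$ norm throughout. To a candidate $\mathbf x$ we attach its residual $\mathbf r=\mathbf y-\mathbf A\mathbf x$ and the vector $\mathbf c=\mathbf A^T\mathbf r$ of correlations $c_j=\langle\mathbf r,A_j\rangle$. The $j$th coordinate vector is $\mathbf e_j$. A vector is *supported in* $I$ if its components outside $I$ vanish. We assume nothing about the rank of $\mathbf A$ or the uniqueness of minimizers.

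### B. Organization of the Manuscript

Section II recalls the results to be proved, and Section III discusses earlier arguments. Section IV contains the algorithm and the convergence proof, which Section V compares with the original. The decay bound is proved in Appendix A.

## II. Motivation and Background

The main theorem of [3, Section IV-B] says that the in-crowd algorithm, with exact subproblem solutions, always terminates at a global minimizer of (1). Two further statements accompany it. By [3, Theorem 4.1], the output satisfies

$$|c_j|\le\lambda\ \text{ if } x_j=0,\qquad c_j=\lambda\operatorname{sgn}(x_j)\ \text{ if } x_j\ne0. \tag{2}$$

By [3, Theorem A.1], $f$ falls at every iteration, and it falls geometrically while two lower bounds on the residual hold, provided $\mathbf y$ lies in the span of the atoms. We prove all three statements.

One can shorten a proof by quoting the classical equivalence between (2) and optimality, but that equivalence contains much of the work. We do not assume it.

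## III. Proving Convergence for BPDN

The established way to show that an active set method terminates is to observe that strict descent prevents any active set from recurring. This reasoning is used for nonnegative least squares in [4], for $l_1$ problems in [5] and [6], and for the in-crowd algorithm in [3]. We use it too.

It remains to prove descent and to certify the output. In [3] this takes three separate arguments. A trial step along one inactive coordinate gives descent. Differentiation on the active coordinates gives the equalities in (2). Subdifferential calculus and convexity turn (2) into global optimality. We borrow the one-coordinate trial step and make the other two arguments unnecessary.

Cheng and Wong [7] analyze a closely related method that admits a varying number of atoms. Their Lemmas 1 and 2 obtain descent and the stopping certificate from a description of the subdifferential. Their equation (3), an expansion of $f$ using subgradients at the two points being compared, is a close relative of our identity (5).

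Termination is easier for working set methods whose sets only grow, as assumed in [8, Section 6.1] and [9, Section 2.2]. Those analyses do not cover the in-crowd algorithm, which discards atoms and may admit them again.

Our main tool comes from coordinate descent. The number $d_j$ defined below is the soft-thresholding update of coordinate $j$ [10], [11]. It is known that this update decreases $f$ and that it vanishes in every coordinate exactly at the minimizers [12], [13]. Thus the conclusions of Lemma 4.1 are classical. Our contribution is to read them off a single identity and to reduce the whole in-crowd analysis to them.

## IV. In-Crowd Optimization

In this section we state the algorithm and prove that it converges. The idea is to try the same explicit step on every coordinate, active or not. On an active coordinate no gain is possible, so the step must be zero. On an inactive coordinate the size of the step is what the algorithm tests.

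### A. The In-Crowd Algorithm

Fix an integer $L\ge1$. With its bookkeeping steps merged, the procedure of [3] is as follows.

Step 1) Start from $\mathbf x=\mathbf 0$ and $I=\emptyset$.

Step 2) For each $j\notin I$, evaluate the usefulness $u_j=|c_j|$ at the current $\mathbf x$.

Step 3) Stop and output $\mathbf x$ if none of these $u_j$ exceeds $\lambda$.

Step 4) Of the indexes $j\notin I$ with $u_j>\lambda$, admit to $I$ the $L$ most useful, or all of them if there are fewer than $L$.

Step 5) Replace $\mathbf x$ by an exact minimizer of $f$ among the vectors supported in $I$.

Step 6) Reset $I$ to $\{j:x_j\neq0\}$ and return to Step 2).

A minimizer exists in Step 5) because $f$ is continuous and $f(\mathbf x)\ge\lambda\|\mathbf x\|_1$. Ties in Steps 4) and 5) may be resolved arbitrarily, so warm starts are covered. An *iterate* is the value of $\mathbf x$ at Step 2), and $\mathbf x^+$ denotes the next iterate.

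### B. Convergence of the Algorithm

For any $\mathbf x\in\mathbb R^N$, define $\mathbf v$ and $\mathbf d$ by

$$v_j=\text{the point of }[-\lambda,\lambda]\text{ nearest to }x_j+c_j,\qquad \mathbf d=\mathbf c-\mathbf v. \tag{3}$$

Convergence rests on two properties of $\mathbf d$.

*Lemma 4.1:* The following hold for every $\mathbf x\in\mathbb R^N$.

- Item 1) $f(\mathbf x+d_j\mathbf e_j)\le f(\mathbf x)-\frac12d_j^2$ for every $j$.
- Item 2) If $\mathbf d=\mathbf 0$, then $\mathbf x$ is a global minimizer of $f$ and satisfies (2).

*Proof:* Put $g_j(s)=\lambda|s|-v_js$. Then

$$g_j(s)\ge0\ \text{ for all } s,\qquad g_j(x_j+d_j)=0. \tag{4}$$

The inequality holds because $|v_j|\le\lambda$. For the equality, note that $x_j+d_j=(x_j+c_j)-v_j$ is the amount clipped off in (3). If this amount is nonzero, then $v_j$ is $\lambda$ times its sign.

For any $\mathbf z\in\mathbb R^N$, expanding $\|\mathbf r-\mathbf A(\mathbf z-\mathbf x)\|_2^2$ and writing $\mathbf c=\mathbf d+\mathbf v$ gives

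$$f(\mathbf z)-f(\mathbf x)=\tfrac12\|\mathbf A(\mathbf z-\mathbf x)\|_2^2-\langle\mathbf d,\mathbf z-\mathbf x\rangle+\sum_{j}\big[g_j(z_j)-g_j(x_j)\big]. \tag{5}$$

At $\mathbf z=\mathbf x+d_j\mathbf e_j$, the right side equals $\frac12d_j^2-d_j^2-g_j(x_j)\le-\frac12d_j^2$. This is Item 1).

If $\mathbf d=\mathbf 0$, then every $g_j(x_j)$ is zero by (4), so the right side of (5) is nonnegative for all $\mathbf z$. Also $\mathbf c=\mathbf v$, so $|c_j|\le\lambda$ and $c_jx_j=\lambda|x_j|$ for all $j$, which is (2). ∎

*Theorem 4.2:* Let $\lambda>0$, let $L\ge1$, and let $\mathbf A$ have unit-norm columns. For every $\mathbf y$, the algorithm of Section IV-A strictly decreases $f$ from each iterate to the next and stops after finitely many iterations. Its output is a global minimizer of $f$ and satisfies (2).

*Proof:* At Step 2), $\mathbf x$ minimizes $f$ among the vectors supported in $I$. This is trivial at the start. Later it holds because Step 6) only shrinks the subspace of Step 5) to one that still contains $\mathbf x$.

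For $j\in I$, the vector $\mathbf x+d_j\mathbf e_j$ is supported in $I$, so Item 1) forces $d_j=0$. For $j\notin I$ we have $x_j=0$, so (3) gives $|d_j|=\max(u_j-\lambda,0)$. Hence Step 3) stops exactly when $\mathbf d=\mathbf 0$, and Item 2) applies to the output.

If $\mathbf d\ne\mathbf 0$, Step 4) admits an index $k$ with $|d_k|=\|\mathbf d\|_\infty$. Then $\mathbf x+d_k\mathbf e_k$ is a competitor in Step 5), and Item 1) gives

$$f(\mathbf x^+)\le f(\mathbf x)-\tfrac12\|\mathbf d\|_\infty^2<f(\mathbf x). \tag{6}$$

At Step 2) the set $I$ determines the value $f(\mathbf x)$, so by (6) no set occurs there twice. There are only $2^N$ sets, so the algorithm stops. ∎

### C. Other Subproblem Solvers

It is observed in [3, Section VIII-C] that the subproblem solver need only decrease $f$ strictly and return a point whose nonzero components satisfy $c_j=\lambda\operatorname{sgn}(x_j)$. Our proof retains this freedom.

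Let $I$ be the support of such a point. Definition (3) gives $d_j=0$ on $I$, so $g_j(x_j)=0$ for every $j$. By (5), $f(\mathbf z)\ge f(\mathbf x)$ for all $\mathbf z$ supported in $I$. Termination and optimality now follow as in Theorem 4.2, with the assumed strict decrease in place of (6).

## V. Comparison With the Original Proof

Table I lists what each proof uses for each claim.

TABLE I
INGREDIENTS OF THE TWO PROOFS

| Claim | Proof in [3] | Present proof |
|---|---|---|
| Strict descent | Optimized trial step on an inactive coordinate | Item 1) |
| Conditions on the active set | Differentiability and a vanishing gradient | Item 1) again |
| Global optimality | Subdifferential optimality criterion, sum rule, subdifferential of the $l_1$ norm | Identity (5) with $\mathbf d=\mathbf 0$ |
| Termination | No active set recurs | The same |
| Exponential decay | Discriminant of an auxiliary quadratic, then a splitting of the gain | Substitution in (6) |

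The saving goes beyond writing out the usual optimality conditions in elementary terms. Their standard derivation perturbs a nonzero component by a sufficiently small amount, so as not to cross the corner of the absolute value. A separate finite step is then needed to measure progress on a zero component.

Here the slope $v_j$ is matched to the penalty at the destination $x_j+d_j$. Any mismatch at the starting point appears in (5) as $-g_j(x_j)$, which can only help. One finite step therefore covers zero and nonzero components of either sign.

## VI. Conclusion

For unit-norm atoms and exact subproblem solutions, identity (5) and the finiteness of the number of active sets suffice to show that the in-crowd algorithm solves BPDN in finitely many iterations. The results, including the decay bound below, are those of [3] with no added hypothesis. The proof needs no calculus or convex analysis, and compactness serves only to show that Step 5) is well defined and that the constant $\Theta$ below exists and is positive.

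## Appendix A
## Error Decay Bound

Following [3], let

$$\Theta=\min_{\mathbf w\in\operatorname{Span}(A_1,\dots,A_N),\ \|\mathbf w\|_2=1}\ \max_j|\langle\mathbf w,A_j\rangle|.$$

*Remark:* The minimum is attained by compactness. It is positive because a vector in the span that is orthogonal to every atom must be zero.

*Theorem A.1:* In the setting of Theorem 4.2, suppose that $\mathbf y$ lies in the span of the atoms. If an iterate $\mathbf x$ satisfies $\|\mathbf r\|_2\ge2\lambda/\Theta$ and $\|\mathbf r\|_2^2\ge2\lambda\|\mathbf x\|_1$, then the algorithm does not stop at $\mathbf x$, and

$$f(\mathbf x^+)\le\Big(1-\frac{\Theta^2}{8}\Big)f(\mathbf x).$$

Thus $f$ decays at least exponentially for as long as both conditions hold.

*Proof:* The residual lies in the span of the atoms, so $\|\mathbf c\|_\infty\ge\Theta\|\mathbf r\|_2$. By (3) and the first condition,

$$\|\mathbf d\|_\infty\ge\|\mathbf c\|_\infty-\lambda\ge\tfrac12\Theta\|\mathbf r\|_2>0,$$

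so the algorithm continues. The second condition says that $f(\mathbf x)\le\|\mathbf r\|_2^2$. Hence (6) gives

$$f(\mathbf x)-f(\mathbf x^+)\ge\frac{\Theta^2}{8}\|\mathbf r\|_2^2\ge\frac{\Theta^2}{8}f(\mathbf x).\qquad∎$$
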